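\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\supC}{\mathrm{supC}}
\newcommand{\supCC}{\mathrm{supcC}}

\begin{document}
\title{Minimal Coordinators and Supremal Sublanguages in Coordination Control of Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  In this paper, we strengthen the two main results of Komenda, Masopust, and van Schuppen (2013) on coordination control under complete observation. They proved that finding a smallest coordinator event set making a specification conditionally decomposable is NP-hard. For two subsystems and a specification with $N$ states over an event set $\Sigma$, we solve this problem in time $2^{O(N^2)}|\Sigma|^{O(1)}$, and we show that the exponent cannot be lowered to $o(N^2)$ unless the Exponential Time Hypothesis fails. They also computed the supremal conditionally controllable sublanguage under an additional condition and left the general case open. We prove that this sublanguage is regular and computable for every regular conditionally decomposable specification, prefix-closed or not. Its nonemptiness is 2EXPTIME-complete if the specification is given by one generator, and EXPTIME-complete if it is given by local generators. The iteration they suggested for its computation need not terminate or converge to it.
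\end{abstract}
\noindent\textbf{Keywords:} Discrete-event systems, coordination control, conditional decomposability, conditional controllability, computational complexity.

\section{Introduction}
  In this paper, we study the two computational steps of coordination control, an architecture due to Komenda and van Schuppen~\cite{KvS08}. The plant is a synchronous product of subsystems, and the specification is global. In the first step, events are added to a coordinator until the specification splits into local parts, that is, until it is conditionally decomposable. In the second step, supervisors are synthesized for the coordinator and for the subsystems. If the specification itself cannot be achieved, it is replaced by its supremal conditionally controllable sublanguage.

  Both steps are treated by Komenda, Masopust, and van Schuppen in~\cite{KMS13}. For the first, some suitable extension of the coordinator event set can be found in polynomial time~\cite{SCL12}, whereas finding a smallest one is NP-hard~\cite[Section~3]{KMS13}. We know of no later bound for this problem. The second step was solved in~\cite{Aut12} for prefix-closed specifications under observer and control consistency conditions, and in~\cite[Section~5]{KMS13} for general specifications under an inclusion between the projected supervisors. The latter paper poses the unconditional computation as an open problem and asks whether a natural iteration solves it. A weaker sufficient condition appears in~\cite{KMS14}. The strongest result we know is that of Komenda and Masopust~\cite{KM16}, see also~\cite[Theorem~3]{KMS16}: one additional supervisor for the coordinator yields the supremal sublanguage, provided that it is nonconflicting with each local supervisor. This covers all prefix-closed specifications, but not all specifications.

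  Our contributions are organized as follows. Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:ext} determines how the cost of the minimal extension problem depends on the number $N$ of states of the specification. For any fixed number of subsystems, time $2^{O(N^2)}|\Sigma|^{O(1)}$ suffices (Theorem~\ref{thm:extup}), and under the Exponential Time Hypothesis the quadratic exponent is optimal already for two subsystems (Theorem~\ref{thm:extlow}). Section~\ref{sec:synth} restates conditional controllability in local terms. Section~\ref{sec:sup} shows that the iteration fails (Example~\ref{ex:iter}) and solves the open problem by another algorithm, which needs only regularity and conditional decomposability (Theorem~\ref{thm:main}). Section~\ref{sec:lower} gives matching lower bounds on complexity and on the number of states (Theorems~\ref{thm:complete} and~\ref{thm:states}). Section~\ref{sec:concl} lists what remains open.

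\section{Preliminaries and definitions}\label{sec:prelim}
  Our terminology follows~\cite{CL08,KMS13}. A {\em generator\/} $G$ is a deterministic finite automaton with a partial transition function. Its generated and marked languages are $L(G)$ and $L_m(G)$. The prefix closure of a language $M$ is $\overline{M}$. A {\em projection\/} onto an event set erases all events outside that set. The {\em synchronous product\/} $M_1\parallel M_2$ consists of the words whose projection onto the event set of $M_i$ belongs to $M_i$, for $i=1,2$.

  Let $\Sigma=\Sigma_1\cup\dots\cup\Sigma_n$ with $n\ge2$, and let $\Sigma_s=\bigcup_{i\ne j}(\Sigma_i\cap\Sigma_j)$ be the set of {\em shared\/} events. A {\em coordinator event set\/} is a set $\Sigma_k$ with $\Sigma_s\subseteq\Sigma_k\subseteq\Sigma$; here $k$ is a name and not a number. Events outside $\Sigma_k$ are {\em local}. We write $\Sigma_{i+k}=\Sigma_i\cup\Sigma_k$, and we denote the projections onto $\Sigma_k$ and $\Sigma_{i+k}$ by $P_k$ and $P_{i+k}$, whatever their domain is.

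  \begin{definition}
    A language $K\subseteq\Sigma^*$ is {\em conditionally decomposable\/} with respect to $(\Sigma_i)_{i=1}^n$ and $\Sigma_k$ if $K=\bigparallel_{i=1}^nP_{i+k}(K)$.
  \end{definition}

  In other words, $w\in K$ whenever there are $y_1,\dots,y_n\in K$ with $P_{i+k}(y_i)=P_{i+k}(w)$ for all $i$. Enlarging $\Sigma_k$ preserves this property.

  Let $\Sigma_u\subseteq\Sigma$ be the set of uncontrollable events. A language $M$ is {\em controllable\/} with respect to a prefix-closed language $L$ if $\overline{M}\Sigma_u\cap L\subseteq\overline{M}$. The union of all sublanguages of $M\cap L$ that are controllable with respect to $L$ is denoted by $\supC(M,L)$. It is controllable, and it can be computed in polynomial time from generators for $M$ and $L$~\cite{CL08}.

\section{Conditional decomposability minimal extension problem}\label{sec:ext}
  An {\em extension\/} is a set $X\subseteq\Sigma\setminus\Sigma_s$. It is {\em feasible\/} for $K$ if $K$ is conditionally decomposable for $\Sigma_k=\Sigma_s\cup X$. The following problem is NP-complete~\cite{KMS13}.

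  \begin{problem}[CD MIN EXTENSION]$ $\\
    INSTANCE: Event sets $\Sigma_1,\dots,\Sigma_n$, an $N$-state generator marking $K$, and an integer $r$.\\
    QUESTION: Does $K$ have a feasible extension with at most $r$ events?
  \end{problem}

  Trying all extensions takes time exponential in $|\Sigma|$. We show that the number of candidates can be bounded independently of $|\Sigma|$. The test of~\cite{SCL12} runs three copies of the generator, which suggests guessing a ternary relation on the states. It turns out that two binary relations are enough.

  Let $n=2$. Add a new shared event $\$$ and replace $K$ by $K\$$, which does not change the feasible extensions. The new $K$ has a generator with a total transition function, a state set $Q$ of size $N+2$, and an initial state $q_0$, in which every $\$$-transition enters either the unique marked state or an unmarked sink. We write $pw$ for the state reached from $p$ by a word $w$.

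  Let $T=(T_1,T_2)$ be a pair of binary relations on $Q$. Add all pairs of $T_1\cup T_2$ to the generator as $\eps$-transitions, and let $A_p\subseteq\Sigma^*$ be the language that the resulting automaton accepts from $p$. For $i=1,2$, let $C_i$ be the least set of pairs that contains $(q_0,q_0)$, is closed under $(p,q)\mapsto(pa,qa)$ for all $a\in\Sigma$, and is closed under moving either coordinate alone along $T_{3-i}$. An event $a\in\Sigma_i\setminus\Sigma_s$ is {\em admissible\/} for $T$ if
  \begin{enumerate}
    \item[(a)] $(p,pa)\in T_i$ for all $p\in Q$, and
    \item[(b)] $A_p\cap A_{qa}\subseteq A_{pa}$ for all $(p,q)\in C_i$.
  \end{enumerate}
  Let $X(T)$ be the set of events of $\Sigma\setminus\Sigma_s$ that are not admissible.

  \begin{lemma}\label{lem:sig}
    Let $X$ be feasible, let $Y_i=\Sigma_i\setminus(\Sigma_s\cup X)$, and let $T_i=\{(p,pa)\mid p\in Q,\ a\in Y_i\}$, for $i=1,2$. Then $X(T)$ is a feasible subset of $X$.
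  \end{lemma}
  \begin{proof}
    Let $\Sigma_k=\Sigma_s\cup X$, and let $R$ be the set of triples reachable from $(q_0,q_0,q_0)$ by the moves
    \begin{align*}
      (p,q,r)&\to(pa,qa,ra) &&\text{for } a\in\Sigma_k,\\
      (p,q,r)&\to(pa,qa,r)\ \text{ or }\ (p,q,ra) &&\text{for } a\in Y_1,\\
      (p,q,r)&\to(pa,q,ra)\ \text{ or }\ (p,qa,r) &&\text{for } a\in Y_2.
    \end{align*}
    Every triple of $R$ has the form $(q_0w,q_0y_1,q_0y_2)$ with $P_{i+k}(y_i)=P_{i+k}(w)$ for $i=1,2$. Since $X$ is feasible, its first state is marked whenever the other two are. By composing two moves, we see that $R$ is closed under $(p,q,r)\to(pa,qa,ra)$ for every $a\in\Sigma$.

    We first show that
    \begin{equation}\label{eq:1}
      (p,q,r)\in R\quad\text{implies}\quad A_q\cap A_r\subseteq A_p\,.
    \end{equation}
    Take accepting runs on a word $v$ from $q$ and from $r$, and follow them in the second and third coordinate. Each letter of $v$ is read by all three coordinates. Each $\eps$-step of one of the runs is a transition under an event of $Y_1\cup Y_2$. It is therefore realized by a move that leaves the other run in place and either fixes the first coordinate or moves it along $T_1\cup T_2$. Thus the first coordinate performs a run on $v$, and this run ends in the marked state.

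    Next, induction on the definitions of $C_1$ and $C_2$ gives
    \begin{equation}\label{eq:2}
      (p,q)\in C_1\ \text{ implies }\ (p,q,p)\in R,\qquad (p,r)\in C_2\ \text{ implies }\ (p,p,r)\in R\,.
    \end{equation}
    If $a\in Y_1$ and $(p,q)\in C_1$, then $(pa,qa,p)\in R$ by~(\ref{eq:2}), and~(\ref{eq:1}) gives~(b). Condition~(a) holds by the choice of $T$. The case $a\in Y_2$ is symmetric, and so $X(T)\subseteq X$.

    We also need the following fact, for $(p,q)\in C_1$, $(p,r)\in C_2$, and $a\in\Sigma$:
    \begin{equation}\label{eq:3}
      av\in A_p\ \text{ and }\ v\in A_{qa}\cap A_{ra}\quad\text{imply}\quad v\in A_{pa}\,.
    \end{equation}
    As $av\in A_p$, there is a word $g\in(Y_1\cup Y_2)^*$ with $v\in A_{pga}$. Let $g'$ be $g$ with the events of $Y_1$ erased. From $(p,q,p)$ we can move to $(pg',q,pg)$ and then to $(pg'a,qa,pga)$, so $v\in A_{pg'a}$ by~(\ref{eq:1}). From $(p,p,r)$ we can move to $(p,pg',r)$ and then to $(pa,pg'a,ra)$, so $v\in A_{pa}$, again by~(\ref{eq:1}).

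    It remains to prove that $X(T)$ is feasible. Let $\Sigma_k'=\Sigma_s\cup X(T)$, and denote the corresponding projections by $P'_k$ and $P'_{i+k}$. Let $y_1,y_2\in K$ and $w$ satisfy $P'_{i+k}(y_i)=P'_{i+k}(w)$ for $i=1,2$. We prove by induction on $|w'|$ that
    \[
      P_k'(w'')\in A_{q_0w'}\quad\text{for every factorization } w=w'w''.
    \]
    For $w'=\eps$, we have $P'_k(w)=P'_k(y_1)\in A_{q_0}$ by~(a). Now let $w=w'aw''$, $p=q_0w'$, and $v=P_k'(w'')$. If $a\in\Sigma_1\cup\Sigma_k'$, split $y_1=y'ay''$ at the corresponding occurrence of $a$ and put $q=q_0y'$. The words $w'$ and $y'$ differ only in admissible events of $\Sigma_2$, and $P_k'(y'')=v$. Hence $(p,q)\in C_1$ and $v\in A_{qa}$ by~(a). Likewise, if $a\in\Sigma_2\cup\Sigma_k'$, then $y_2$ gives a state $r$ with $(p,r)\in C_2$ and $v\in A_{ra}$. If $a\notin\Sigma_k'$, the induction hypothesis says that $v\in A_p$, and~(b) gives $v\in A_{pa}$. If $a\in\Sigma_k'$, it says that $av\in A_p$, and~(\ref{eq:3}) gives $v\in A_{pa}$.

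    In particular, $\eps\in A_{q_0w}$, so $q_0w$ is not the sink. Both projections of $w$ end with $\$$, hence so does $w$. Thus $q_0w$ is marked and $w\in K$.
  \qed\end{proof}

  \begin{theorem}\label{thm:extup}
    All inclusion-minimal feasible extensions can be listed in time $2^{O(nN^2)}|\Sigma|^{O(1)}$. In particular, CD MIN EXTENSION can be solved within this time. The same holds for extensions that are feasible for both $K$ and $\overline{K}$.
  \end{theorem}
  \begin{proof}
    Let $n=2$. For each of the $2^{2(N+2)^2}$ pairs $T$, compute $X(T)$ by the subset construction in time $2^{O(N)}|\Sigma|^{O(1)}$, and test its feasibility in polynomial time~\cite{SCL12}. By Lemma~\ref{lem:sig}, every inclusion-minimal feasible extension occurs among these sets. Pairwise comparison removes the others.

    For general $n$, Lemma~\ref{lem:pair} of the Appendix says that $X$ is feasible if and only if it is feasible in each of $n$ instances with two event sets. Feasibility is preserved by supersets. Hence an inclusion-minimal $X$ is a union of inclusion-minimal feasible extensions of these instances, one from each, and it suffices to try all such unions. For the last claim, use $K\$\cup\overline{K}\#$ instead of $K\$$, where $\#$ is a second shared end marker.
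  \qed\end{proof}

  For the lower bound, we use the following result of~\cite{IPZ01}: under the Exponential Time Hypothesis (ETH), a minimum vertex cover of a graph with vertex set $V$ cannot be found in time $2^{o(|V|)}$. The reduction of~\cite{KMS13} spends several states on each element of a set cover instance. Ours needs only $O(\sqrt{|V|})$ states in total.

  \begin{theorem}\label{thm:extlow}
    Under ETH, CD MIN EXTENSION with $n=2$ cannot be solved in time $2^{o(N^2)}|\Sigma|^{O(1)}$. This holds for languages whose words have length at most five, and it also holds for prefix-closed languages. Unconditionally, the number of inclusion-minimal feasible extensions can be $2^{\Omega(N^2)}$.
  \end{theorem}
  \begin{proof}
    Take a graph and orient its edges arbitrarily. After adding isolated vertices, its vertices are the pairs $v=(v_1,v_2)\in\{1,\dots,d\}^2$. The shared events are $s_i$ and $f_i$, for $1\le i\le d$, and $t_{vv'}$, for every edge $(v,v')$. In addition, $\Sigma_1$ contains an event $e_v$ for every vertex, and $\Sigma_2$ contains a set $B$ of $d^2$ events. Let $K=K'\cup K''$, where
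    \begin{align*}
      K'&=\{s_i\,e_{(i,v_2)}\,t_{vv'}\,e_{(v_1',j)}\,f_j \mid (v,v')\text{ is an edge},\ 1\le i,j\le d\}\,,\\
      K''&=\{b\,s_{v_1}\,t_{vv'}\,f_{v_2'} \mid (v,v')\text{ is an edge},\ b\in B\}\,.
    \end{align*}
    Each constraint ties an index of one event to an index of the next event. A generator thus has to store only its position and one index, and $6d+3$ states suffice.

    We claim that $X$ is feasible if and only if $B\subseteq X$ or $\{v\mid e_v\in X\}$ is a vertex cover. Suppose that $b\in B\setminus X$ and that an edge $(v,v')$ is not covered. Then the word $w=b\,s_{v_1}e_v\,t_{vv'}e_{v'}f_{v_2'}$ is not in $K$, but $P_{1+k}(w)\in K'$ and $P_{2+k}(w)\in K''$. Hence $X$ is not feasible.

    Conversely, assume that the condition holds. A common word of $P_k(K')$ and $P_k(K'')$ has only shared events, so it equals $s_{v_1}t_{vv'}f_{v_2'}$ for an edge $(v,v')$. Then $P_k$ erases $e_v$, $e_{v'}$, and an event of $B$, which contradicts the condition. Hence these two languages are disjoint. Let $P_{i+k}(w)=P_{i+k}(y_i)$ with $y_i\in K$, for $i=1,2$. Since $P_k(y_1)=P_k(y_2)$, the words $y_1,y_2$ are both in $K'$ or both in $K''$. In the first case, $w$ contains no event of $B$, so $w=P_{1+k}(w)=y_1$. In the second case, $w=y_2$ in the same way. This proves the claim.

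    As $|B|=d^2$, a smallest feasible extension has the size of a minimum vertex cover, and the time bound follows. A perfect matching has $2^{d^2/2}$ minimal vertex covers, which gives the count. Finally, add to $K$ all words that contain none of the events $f_j$. The result is prefix-closed and needs one more state. It has the same feasible extensions, because the $f_j$ are shared and every word of $K$ contains one.
  \qed\end{proof}

\section{Coordination control synthesis}\label{sec:synth}
  From now on, $\Sigma_k$ is fixed. The subsystems are generators $G_i$ over $\Sigma_i$, for $1\le i\le n$, and the {\em coordinator\/} is a generator $G_k$ over $\Sigma_k$. Let $G=G_1\|\cdots\|G_n\|G_k$.

  \begin{definition}[\cite{KMS13}]
    A language $M\subseteq L(G)$ is {\em conditionally controllable\/} if $P_k(M)$ is controllable with respect to $L(G_k)$ and, for every $i$, $P_{i+k}(M)$ is controllable with respect to $L(G_i)\parallel\overline{P_k(M)}$.
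  \end{definition}

  \begin{problem}[Supremal sublanguage]\label{prob:sup}
    Given $G_1,\dots,G_n,G_k$, the set $\Sigma_u$, and a regular conditionally decomposable language $K\subseteq L(G)$, compute the union $\supCC(K)$ of all conditionally controllable sublanguages of $K$. \hfill$\diamond$
  \end{problem}

  We say that $K$ is given {\em globally\/} if the input contains a generator for $K$, and {\em locally\/} if it contains generators for languages $K_i\subseteq\Sigma_{i+k}^*$ with $K=\bigparallel_{i=1}^nK_i$. In the global case, we put $K_i=P_{i+k}(K)$. Let $L_i=L(G_i\|G_k)$. Intersecting $K_i$ with $L_i$ does not change $K$, so we assume that $K_i\subseteq L_i$. The coordinator is treated as one more component, with $K_0=L_0=L(G_k)$.

  \begin{definition}
    A tuple $(M_0,\dots,M_n)$ is {\em consistent\/} if, for $0\le i\le n$, the language $M_i\subseteq K_i$ is controllable with respect to $L_i$ and $P_k(M_i)=M_0$.
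  \end{definition}

  Componentwise unions of consistent tuples are consistent. Hence there is a greatest consistent tuple, which we denote by $(D,D_1,\dots,D_n)$.

  \begin{proposition}\label{prop:tuple}
    In the setting of Problem~\ref{prob:sup}, we have $\supCC(K)=\bigparallel_{i=1}^nD_i$, $P_k(\supCC(K))=D$, and
    \[
      P_{i+k}(\supCC(K))=D_i=\supC(K_i\parallel D,\ L(G_i)\parallel\overline{D})\,.
    \]
  \end{proposition}
  \begin{proof}
    We start with an observation also made in~\cite{KMS16}. Let $M_0\subseteq L_0$ be controllable with respect to $L_0$. Then a sublanguage of $L(G_i)\parallel\overline{M_0}$ is controllable with respect to $L(G_i)\parallel\overline{M_0}$ if and only if it is controllable with respect to $L_i$. Indeed, the first plant is contained in the second. Moreover, if $P_k(s)\in\overline{M_0}$, $u\in\Sigma_u$, and $su\in L_i$, then $P_k(su)\in\overline{M_0}$, so $su$ belongs to the first plant.

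    Hence $M\subseteq K$ is conditionally controllable if and only if the tuple of its projections $(P_k(M),P_{1+k}(M),\dots,P_{n+k}(M))$ is consistent. Every such $M$ is contained in $\bigparallel_iP_{i+k}(M)\subseteq\bigparallel_iD_i$. By Lemma~\ref{lem:prod}, the language $\bigparallel_iD_i\subseteq K$ has the projections $D,D_1,\dots,D_n$, so it is itself conditionally controllable.

    Finally, let $S_i=\supC(K_i\parallel D,L(G_i)\parallel\overline{D})$. The observation gives $D_i\subseteq S_i$, and therefore $P_k(S_i)=D$. It also shows that $(D,S_1,\dots,S_n)$ is consistent, so $S_i\subseteq D_i$.
  \qed\end{proof}

\section{Supremal conditionally controllable sublanguages}\label{sec:sup}
  By Proposition~\ref{prop:tuple}, it is enough to compute $D$. For $n=2$, the method suggested in~\cite{KMS13} starts from
  \begin{equation}\tag{*}
    S_k=\supC(P_k(K),L(G_k)),\qquad S_i=\supC(P_{i+k}(K),L(G_i)\parallel\overline{S_k})
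  \end{equation}
  and repeats the assignments
  \begin{equation}\tag{**}
    S_k:=\supC(P_k(S_1)\cap P_k(S_2),L(G_k)),\quad S_i:=\supC(S_i,L(G_i)\parallel\overline{S_k})\,.
  \end{equation}
  The next example shows that this method fails, even if $\overline{K}$ is conditionally decomposable as well, as~\cite{KMS13} assumes.

  \begin{example}\label{ex:iter}
    Let $\Sigma_k=\{a,p,r,o,z\}$, $\Sigma_i=\Sigma_k\cup\{c_i,u_i\}$, and $\Sigma_u=\{u_1,u_2\}$. The only restriction in $G_1$ is that $u_1$ occurs only immediately after $c_1$ or $z$. The only restriction in $G_2$ is that $u_2$ occurs only as the first event or immediately after $c_2$ or $z$. Let $L(G_k)=\Sigma_k^*$, and mark all states. For $l\ge0$, put
    \[
      J_1^l=o+a^la^*c_1(ap+u_1r),\qquad J_2^l=o+u_2a^la^*p+a^la^*c_2(r+u_2p)\,.
    \]
    These languages are controllable with respect to $L(G_1)$ and $L(G_2)$, respectively, and
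    \[
      P_k(J_1^l)=o+a^la^*(ap+r),\qquad P_k(J_2^l)=o+a^la^*(p+r)\,.
    \]
    Let $K$ be obtained from $J_1^0$ and $J_2^0$ by Lemma~\ref{lem:escape}. Then $K$ and $\overline K$ are conditionally decomposable.

    Step (*) removes all words ending with $z$, because $u_i$ can follow $z$. Since $p\notin P_k(J_1^0)$, it results in $(S_1,S_2)=(J_1^0,J_2^1)$. Applied to $(J_1^l,J_2^{l+1})$, step (**) removes $a^lc_1u_1r$, and controllability then removes $a^lc_1ap$. The result is $(J_1^{l+1},J_2^{l+1})$. Applied to $(J_1^l,J_2^l)$, it removes $u_2a^lp$ and $a^lc_2u_2p$, and then $a^lc_2r$. The result is $(J_1^l,J_2^{l+1})$.

    Thus the iteration never stops, and both components decrease to $\{o\}$. This limit is not controllable with respect to $L(G_2)$, where $u_2$ is initially enabled. By induction, every stage contains the greatest consistent tuple. Hence $D_2\subseteq\{o\}$, and so $\supCC(K)=\emptyset$. \hfill$\triangleleft$
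  \end{example}

  We now describe $D$ by a labeling of the tree $\Sigma_k^*$ with sets of states. This brings the problem close to Rabin's theory of the infinite tree~\cite{Rab69} and to games on pushdown graphs~\cite{Cac02,Wal01}. Our algorithm is in the spirit of the saturation method for pushdown systems~\cite{BEM97}, but its proof uses none of these results.

  For $0\le i\le n$, let $H_i$ be a generator with $L(H_i)=L_i$ and $L_m(H_i)=K_i$. For $H_0$, take $G_k$ with all states marked. For $i\ge1$, take the product of $G_i$, $G_k$, and a generator for $K_i$ completed by a sink, marked according to the last factor. Let $Q$ be the disjoint union of the state sets of $H_0,\dots,H_n$, let $\delta$ be the union of their transition functions, and let $I=\{q_0,\dots,q_n\}$ be the set of their initial states. For $S\subseteq Q$, the set $\delta(S,a)$ consists of all defined $\delta(q,a)$ with $q\in S$. We call $S$ {\em unanimous\/} if it contains a marked state of every $H_i$.

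  A {\em position\/} is a pair $(q,v)\in Q\times\Sigma_k^*$. Whenever $\delta(q,a)$ is defined, an edge labeled $a$ leads from $(q,v)$ to $(\delta(q,a),vP_k(a))$. For a set $Z$ of positions, let $Z(v)=\{q\mid(q,v)\in Z\}$.

  \begin{definition}
    Let $E\subseteq Q$. A set $Z$ of positions is an {\em $E$-solution\/} if every position of $Z$
    \begin{enumerate}
      \item[(S1)] is reachable within $Z$ from a position $(q,\eps)\in Z$ with $q\in E$,
      \item[(S2)] has all its successors under uncontrollable events in $Z$, and
      \item[(S3)] has a path within $Z$ to a position $(q,v)$ with $q$ marked and $Z(v)$ unanimous.
    \end{enumerate}
  \end{definition}

  Paths may be empty. Unions of $E$-solutions are $E$-solutions, so there is a greatest one, denoted by $Z_E$. Clearly, $E\subseteq E'$ implies $Z_E\subseteq Z_{E'}$.

  \begin{lemma}\label{lem:D}
    $D=\{v\in\Sigma_k^*\mid Z_I(v)\text{ is unanimous}\}$.
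  \end{lemma}
  \begin{proof}
    Denote the right-hand side by $D'$ and put $D_0=D$. Let
    \[
      Z=\{(\delta(q_i,s),P_k(s))\mid 0\le i\le n,\ s\in\overline{D_i}\}\,.
    \]
    For $v\in D$, the set $Z(v)$ is unanimous, because $v\in P_k(D_i)$ for all $i$. The set $Z$ satisfies (S1) because $\overline{D_i}$ is prefix-closed, (S2) because $D_i$ is controllable with respect to $L(H_i)$, and (S3) because every word of $\overline{D_i}$ extends to a word of $D_i$. Hence $Z\subseteq Z_I$ and $D\subseteq D'$.

    Conversely, let $M_i$ consist of the words $s\in K_i$ with $P_k(s)\in D'$ whose path from $(q_i,\eps)$ lies in $Z_I$. By (S3), $\overline{M_i}$ consists of all words whose path from $(q_i,\eps)$ lies in $Z_I$. By (S2), $M_i$ is then controllable with respect to $L_i$. If $v\in D'$, then $Z_I(v)$ contains a marked state of $H_i$, and (S1) provides a word of $M_i$ with projection $v$. Thus $P_k(M_i)=D'$ for all $i$, the tuple $(M_0,\dots,M_n)$ is consistent, and $D'\subseteq D$.
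  \qed\end{proof}

  \begin{lemma}\label{lem:shift}
    For $E\subseteq Q$, $a\in\Sigma_k$, and $v\in\Sigma_k^*$, we have $Z_E(av)\subseteq Z_{E'}(v)$, where $E'=\delta(Z_E(\eps),a)$.
  \end{lemma}
  \begin{proof}
    We check that $\{(q,v)\mid(q,av)\in Z_E\}$ is an $E'$-solution. It inherits (S2) and (S3), since edges can only extend the second component. A path given by (S1) for $(q,av)$ uses an edge from some $(p,\eps)\in Z_E$ to $(\delta(p,a),a)$. As $\delta(p,a)\in E'$, the rest of this path proves (S1) for $(q,v)$.
  \qed\end{proof}

  The algorithm maintains an upper estimate $\varphi(E)$ of $Z_E(\eps)$ for all $E$ at once. A single correction of $\varphi$ thus takes effect at every depth of the tree, which is what (**) lacks.

  A map $\varphi:2^Q\to2^Q$ defines a finite graph on $Q\times2^Q$. Whenever $\delta(q,a)$ is defined, an edge labeled $a$ leads from $(q,E)$ to $(\delta(q,a),E)$ if $a$ is local, and to $(\delta(q,a),\delta(\varphi(E),a))$ if $a\in\Sigma_k$. A vertex $(q,E)$ is {\em live\/} if $q\in\varphi(E)$, and a path is live if all its vertices are. A live vertex $(q,E)$ is {\em good\/} if it
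  \begin{enumerate}
    \item[(G1)] is reachable by a live path of local events from some $(q',E)$ with $q'\in E$,
    \item[(G2)] has only live successors under uncontrollable events, and
    \item[(G3)] has a live path to some $(q',E')$ with $q'$ marked and $\varphi(E')$ unanimous.
  \end{enumerate}

  \begin{algorithm}[Supervisor for the coordinator]\label{alg}$ $
    \begin{enumerate}
      \item Set $\varphi(E)=Q$ for all $E\subseteq Q$.
      \item While some live vertex $(q,E)$ is not good, delete $q$ from $\varphi(E)$ and update the graph.
      \item Return the generator over $\Sigma_k$ with state set $2^Q$, initial state $I$, and transitions $E\xrightarrow{a}\delta(\varphi(E),a)$, in which $E$ is marked if $\varphi(E)$ is unanimous.
    \end{enumerate}
  \end{algorithm}

  \begin{theorem}\label{thm:main}
    Consider the setting of Problem~\ref{prob:sup}. Algorithm~\ref{alg} runs in time $2^{O(|Q|)}|\Sigma|^{O(1)}$ and returns a generator for $D$. Consequently,
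    \[
      \supCC(K)=\bigparallel_{i=1}^n\supC(K_i\parallel D,\ L(G_i)\parallel\overline{D})
    \]
    is regular, and generators with $2^{O(|Q|)}$ states for all the factors can be computed within the same time bound.
  \end{theorem}
  \begin{proof}
    There are at most $|Q|2^{|Q|}$ deletions, and each is found by searching a graph with $|Q|2^{|Q|}$ vertices. This gives the time bound.

    For the current $\varphi$ and a set $E$, define $E_\eps=E$ and $E_{va}=\delta(\varphi(E_v),a)$. Then $(E_a)_v=E_{av}$. The map $\pi_E(q,v)=(q,E_v)$ sends the edges leaving a position bijectively to the edges leaving its image, and it preserves labels. Hence paths of positions are mapped to paths of the finite graph, and every path starting in $\pi_E(q,v)$ lifts to a path starting in $(q,v)$.

    We show that the algorithm maintains the invariant $Z_E(\eps)\subseteq\varphi(E)$ for all $E$. It holds initially. While it holds, we also have
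    \begin{equation}\label{eq:4}
      Z_E(v)\subseteq\varphi(E_v)\quad\text{for all $E$ and $v$.}
    \end{equation}
    This follows by induction on $|v|$, simultaneously for all $E$: Lemma~\ref{lem:shift} and monotonicity give $Z_E(av)\subseteq Z_{E_a}(v)\subseteq\varphi(E_{av})$. By~(\ref{eq:4}), $\pi_E$ maps $Z_E$ to live vertices, and $\varphi(E_v)$ is unanimous whenever $Z_E(v)$ is. Let $q\in Z_E(\eps)$. A path ending in $(q,\eps)$ uses only local events. Therefore (S1)--(S3) for $(q,\eps)$ imply (G1)--(G3) for $(q,E)$, and $q$ is not deleted from $\varphi(E)$.

    When the algorithm stops, every live vertex is good. Let $Z=\{(q,v)\mid q\in\varphi(I_v)\}$. By lifting, (G2) and (G3) give (S2) and (S3) for $Z$. We prove (S1), with $E=I$, by induction on $|v|$. By (G1), a position $(q,v)\in Z$ is reachable within $Z$ from some $(q',v)\in Z$ with $q'\in I_v$. If $v=\eps$, we are done. If $v=v'a$, then $q'=\delta(p,a)$ for some $p\in\varphi(I_{v'})$, so $(q',v)$ is a successor of $(p,v')\in Z$, to which the induction hypothesis applies.

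    Hence $Z$ is an $I$-solution. Together with~(\ref{eq:4}), this gives $Z_I(v)=\varphi(I_v)$ for all $v$. By Lemma~\ref{lem:D}, the returned generator marks $D$. The rest follows from Proposition~\ref{prop:tuple}.
  \qed\end{proof}

\section{Complexity of the supremal sublanguage}\label{sec:lower}
  The number $|Q|$ is polynomial in the input size if $K$ is given locally. It is at most exponential if $K$ is given globally, by the subset construction for $P_{i+k}(K)$. In this section, we show that the resulting bounds are unavoidable.

  Call an instance {\em simple\/} if $n=2$, the subsystems have at most three states, $L(G_k)=\Sigma_k^*$, all events of $\Sigma_k$ are controllable, $K\subseteq L_m(G)$, and both $K$ and $\overline K$ are conditionally decomposable. Simple instances satisfy all the standing assumptions of~\cite{KMS13}.

  We simulate the rewriting of suffixes. A {\em rule\/} over an alphabet $\Gamma$ is a triple $\rho=(\alpha;\beta_1,\beta_2)$ of words over $\Gamma$. Fix a finite set $\mathcal R$ of rules. A set $U\subseteq\Gamma^*$ is {\em supported\/} if every word of $U$ can be written as $v\alpha$ for a rule $(\alpha;\beta_1,\beta_2)\in\mathcal R$ with $v\beta_1,v\beta_2\in U$. Let $W$ be the union of all supported sets. It is supported, and by maximality, $v\beta_1,v\beta_2\in W$ implies $v\alpha\in W$.

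  To describe many rules by a few small generators, we use an intersection of local checks, as in~\cite{Koz77}. Give the rules pairwise distinct codes $x_\rho\in\Delta^+$ over a new alphabet $\Delta$. With new events $e,p,r,u_1,u_2$, let
  \[
    \Theta_\rho=x_\rho e\,(\alpha p+u_1\beta_1r+u_2\beta_2r),\qquad F=\Delta^+e\,(\Gamma^*p+(u_1+u_2)\Gamma^*r)\,,
  \]
  and let $\Theta=\bigcup_\rho\Theta_\rho$. A {\em description\/} of $\mathcal R$ is a list of generators $V_1,\dots,V_m$ such that the languages $F_j=F\cap L_m(V_j)$ satisfy $\bigcap_jF_j=\Theta$. Its {\em size\/} is the total number of states.

  \begin{lemma}\label{lem:sim}
    From a description of size $\sigma$ and a word $w_0\in\Gamma^+$, one can construct in polynomial time a simple instance with the following properties.
    \begin{enumerate}
      \item $K$ has a generator with $O(\sigma|w_0|)$ states. If $m=1$, then $K$ can also be given locally by generators of this size.
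      \item $\supCC(K)\ne\emptyset$ if and only if $w_0\in W$.
      \item If $w_0\in W$, then for every rule $(\alpha;\beta_1,\beta_2)$ there are words $y,y'$ such that, for all $v\in\Gamma^*$, we have $yvy'\in\supCC(K)$ if and only if $v\beta_1,v\beta_2\in W$.
    \end{enumerate}
  \end{lemma}
  \begin{proof}
    Let
    \begin{align*}
      \Sigma_k&=\Gamma\cup\{s,p,r,z,o_1,\dots,o_m\}\,,\\
      \Sigma_1&=\Sigma_k\cup\Delta\cup\{e,u_1,u_2,t_1,\dots,t_m\}\,,\\
      \Sigma_2&=\Sigma_k\cup\{c,u,g_1,\dots,g_m\}\,,
    \end{align*}
    and $\Sigma_u=\{u,u_1,u_2,t_1,\dots,t_m\}$. In $G_1$, the events $u_1,u_2$ are enabled exactly when the last event was $e$, and the events $t_j$ exactly when it was $p$ or $r$. In $G_2$, the event $u$ is enabled exactly when the last event was $s$, $c$, or $z$. All other events are always enabled, $L(G_k)=\Sigma_k^*$, and all states are marked. Define
    \[
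      J_{1,j}=s\,\Gamma^*F_j\,t_jo_j,\qquad J_{2,j}=g_js\,\bigl(uw_0p+\Gamma^*c\,(r+up)\bigr)\,o_j\,,
    \]
    and $J_i=\bigcup_jJ_{i,j}$. Let $K_1$, $K_2$, and $K$ be obtained from $J_1$ and $J_2$ by Lemma~\ref{lem:escape}. The instance is simple.

    Since the events $o_j$ are shared, $J_1\parallel J_2=\bigcup_j(J_{1,j}\parallel J_{2,j})$. The words of $F_j$ begin with a letter of $\Delta$, so the $j$-th term has a generator with $O(|V_j||w_0|)$ states. All words of this term begin with $g_j$, so the sizes add up in the union. Adding the words ending with $z$ costs a constant factor. The claim for $m=1$ is immediate. This proves item~1.

    Consider the greatest consistent tuple $(D,D_1,D_2)$. No word of $D_2$ contains $z$, because $u$ can follow $z$ in $G_2$ but not in $\overline{K_2}$. Hence $z$ occurs in neither $D$ nor $D_1$, and $D_i\subseteq J_i$. Let
    \[
      U=\{w\in\Gamma^*\mid swpo_j\in D\text{ for some }j\}\,.
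    \]
    We make three observations, for $v,w\in\Gamma^*$.
    \begin{enumerate}
      \item[(i)] {\em If $swro_j\in D$, then $w\in U$.} The only word of $J_2$ with this projection is $g_jswcro_j$, so it is in $D_2$. By controllability, $g_jswcu\in\overline{D_2}$. The only completion of this word in $J_2$ has the projection $swpo_j$.
      \item[(ii)] {\em If $svxt_jo_j\in D_1$ with $x\in F$, then $x\in\Theta$.} The word $x$ ends with $p$ or $r$, so controllability gives $svxt_l\in\overline{D_1}$ for every $l$. As $x$ starts at the first letter from $\Delta$, it follows that $x\in F_l$ for every $l$.
      \item[(iii)] {\em If $svx_\rho e\in\overline{D_1}$ with $\rho=(\alpha;\beta_1,\beta_2)$, then $v\beta_1,v\beta_2\in U$.} By controllability, $svx_\rho eu_i\in\overline{D_1}$ for $i=1,2$. By (ii) and the distinctness of the codes, a completion of this word in $D_1$ has the form $svx_\rho eu_i\beta_irt_jo_j$. Thus $sv\beta_iro_j\in D$, and (i) applies.
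    \end{enumerate}
    Let $w\in U$. Some word of $D_1$ has the projection $swpo_j$. By (ii), it has the form $svx_\rho e\alpha pt_jo_j$ with $w=v\alpha$, and by (iii), $v\beta_1,v\beta_2\in U$. Hence $U$ is supported and $U\subseteq W$. If $\supCC(K)\ne\emptyset$, then $g_js\in\overline{D_2}$ for some $j$, and so $g_jsu\in\overline{D_2}$. The only completion of this word shows that $w_0\in U\subseteq W$.

    Conversely, let $w_0\in W$. Call a pair $(v,\rho)$ {\em valid\/} if $v\beta_1,v\beta_2\in W$, and let $W'\subseteq W$ consist of the words $v\beta_1$ and $v\beta_2$ of all valid pairs. Put
    \[
      M_1=\bigcup_{j}\ \bigcup_{(v,\rho)\text{ valid}}sv\,\Theta_\rho\,t_jo_j,\qquad M_2=\bigcup_jg_js\,(uw_0p+W'cr+Wcup)\,o_j\,.
    \]
    The words $v\alpha$ of the valid pairs form exactly $W$. Hence both languages have the projection $M_0=s(Wp+W'r)(o_1+\dots+o_m)$, which is controllable since $\Sigma_k\cap\Sigma_u=\emptyset$. In $\overline{M_1}$, both $u_1$ and $u_2$ can follow every $e$, and all $t_j$ can follow every $p$ and $r$. In $\overline{M_2}$, the event $u$ can follow every $s$ and, as $W'\subseteq W$, every $c$. Thus $(M_0,M_1,M_2)$ is consistent and nonempty, which proves item~2.

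    For item~3, take $y=g_1s$ and $y'=x_\rho e\,\alpha\,cup\,t_1o_1$. If $(v,\rho)$ is valid, then $yvy'\in M_1\parallel M_2\subseteq\supCC(K)$. The converse follows from (iii) and $U\subseteq W$.
  \qed\end{proof}

  An {\em alternating auxiliary pushdown automaton\/} is an alternating Turing machine with a space-bounded work tape and an additional unbounded stack. Ladner, Lipton, and Stockmeyer~\cite{LLS84} proved that, with work space $S(\nu)\ge\log\nu$ on inputs of length $\nu$, these machines accept exactly the languages of $\bigcup_{c>0}\mathrm{DTIME}(2^{2^{cS(\nu)}})$. Thus logarithmic work space gives EXPTIME, and polynomial work space gives 2EXPTIME.

  \begin{theorem}\label{thm:complete}
    In the setting of Problem~\ref{prob:sup}, deciding whether $\supCC(K)\ne\emptyset$ is EXPTIME-complete if $K$ is given locally, and 2EXPTIME-complete if $K$ is given globally. Both lower bounds hold for simple instances.
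  \end{theorem}
  \begin{proof}
    The upper bounds follow from Theorem~\ref{thm:main}. For hardness, fix an alternating auxiliary pushdown automaton and take an input. With the usual normalizations, the stack is never empty, a step replaces the top symbol by at most two symbols, and exceeding the work space leads to rejection. Moreover, each configuration is accepting, rejecting, existential, or universal, and in the last two cases it has two successors, possibly equal.

    Write a configuration as its stack content, with the top on the right, followed by $\ell$ bits encoding the state, the head positions, and the work tape. A step replaces the suffix $\alpha$ of length $\ell+1$ by one of two words $\beta_1,\beta_2$ of length at most $\ell+2$, which depend only on $\alpha$. For every such $\alpha$, take
    \begin{itemize}
      \item the rule $(\alpha;\beta_1,\beta_2)$ if $\alpha$ is existential,
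      \item the rules $(\alpha;\beta_1,\beta_1)$ and $(\alpha;\beta_2,\beta_2)$ if it is universal,
      \item the rule $(\alpha;\alpha,\alpha)$ if it is rejecting, and no rule if it is accepting.
    \end{itemize}
    The configurations without a finite accepting computation tree form a supported set. A configuration with such a tree is not in $W$, by induction on the height of the tree. Hence the initial configuration $w_0$ is in $W$ if and only if the input is not accepted. Both classes are closed under complement, so by Lemma~\ref{lem:sim} it remains to construct a description in polynomial time.

    For logarithmic work space, the rules can be listed in polynomial time. We take $m=1$ and let $V_1$ be the prefix tree of $\Theta$. This proves the local case.

    For polynomial work space, pad the three words of a rule with blanks to length $\ell+3$, and encode each symbol by a fixed number of bits. Encodings of rules are recognizable in polynomial time, so we can construct a Boolean circuit of polynomial size and fan-in two that recognizes them. Let $x_\rho$ be the encoding of $\rho$ followed by the values of all gates, written over a new binary alphabet $\Delta$. A word $xey\in F$ belongs to $\Theta$ if and only if the following conditions hold.
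    \begin{itemize}
      \item The word $x$ has the right length, and its output bit is $1$.
      \item For each gate, its bit in $x$ is correctly computed from the bits of its inputs.
      \item For each $l\le\ell+3$, the $l$-th letter from $\Gamma$ in $y$, or a blank if there is none, equals the $l$-th symbol of the appropriate padded word in $x$. That word is $\beta_i$ if $y$ begins with $u_i$, and $\alpha$ otherwise.
    \end{itemize}
    There are polynomially many conditions. Each is checked by a generator of polynomial size that counts positions and stores a bounded number of symbols. These generators form a description, which proves the global case.
  \qed\end{proof}

  \begin{theorem}\label{thm:states}
    For simple instances in which $K$ has a generator with $N$ states, the largest number of states of a minimal generator for $\supCC(K)$ is $2^{2^{\Theta(N)}}$.
  \end{theorem}
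  \begin{proof}
    The upper bound follows from Theorem~\ref{thm:main}, since $|Q|=O(2^N)$. For the lower bound, let $\Gamma=(\{1,\dots,d\}\times\{0,1\})\cup\{\iota,\flat,\sharp\}$. A {\em block\/} is a word $(1,b_1)\cdots(d,b_d)$. For all blocks $h$ and $h'$, take the rules of the four types
    \[
      (\iota;\iota,\iota),\qquad(\flat;\sharp,\sharp),\qquad(h'h\sharp;\,h\sharp,\,h\sharp),\qquad(hh\sharp;\,\iota,\iota)\,.
    \]
    All words ending with $\iota$ are in $W$, and we put $w_0=\iota$. By induction on $t$, for all blocks $h_1,\dots,h_t,h$,
    \begin{equation}\label{eq:5}
      h_1\cdots h_th\sharp\in W\quad\text{if and only if}\quad h\in\{h_1,\dots,h_t\}\,.
    \end{equation}

    The code of a rule is a letter naming its type, followed by a copy of $h'h$ for the third type and by a copy of $h$ for the fourth. One generator checks that a word agrees with some word of $\Theta$ when all bits $b_i$ are ignored. There are twelve such patterns, each of length $O(d)$, so $O(d)$ states suffice. For each $i\le d$, another generator reads only the type letter, the events $u_1,u_2$, and the letters with index $i$, and checks that this subsequence is that of some word of $\Theta$. It has $O(1)$ states. Within each type, bits with different indices are independent, so these generators form a description of size $O(d)$.

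    Lemma~\ref{lem:sim} now gives an instance with $N=O(d)$. Apply its item~3 to the rule $(\flat;\sharp,\sharp)$. By~(\ref{eq:5}), two words $yh_1\cdots h_t$ with different sets of blocks are distinguished in $\supCC(K)$ by a suffix $hy'$. Hence every generator for $\supCC(K)$ has at least $2^{2^d}-1$ states.
  \qed\end{proof}

\section{Conclusion}\label{sec:concl}
  For two subsystems and under ETH, we have determined the dependence of the minimal extension problem on the number of states, up to a constant in the exponent. We do not know whether the factor $n$ in the exponent of Theorem~\ref{thm:extup} is needed.

  We have also computed the supremal conditionally controllable sublanguage of every regular conditionally decomposable specification, with matching lower bounds. As in~\cite{KMS13}, its local factors may be conflicting, so a coordinator for nonblockingness may still be required. Partial observation has not been treated here.

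\appendix
\section{Auxiliary results}
  The first two lemmas are known, cf.~\cite{SCL12,KMS13}. We include the short proofs.

  \begin{lemma}\label{lem:prod}
    Let $M_i\subseteq\Sigma_{i+k}^*$, for $1\le i\le n$, and let $M=\bigparallel_iM_i$. Then $M$ is conditionally decomposable. If all languages $P_k(M_i)$ are equal, then $P_{i+k}(M)=M_i$ for all $i$.
  \end{lemma}
  \begin{proof}
    As $P_{i+k}(M)\subseteq M_i$, we have $M\subseteq\bigparallel_iP_{i+k}(M)\subseteq M$. For the second claim, let $s_i\in M_i$, and choose $s_j\in M_j$ with $P_k(s_j)=P_k(s_i)$ for all $j\ne i$. Every local event belongs to only one component. Concatenating the local parts of these words between consecutive events of $\Sigma_k$ therefore gives a word of $M$ with projection $s_i$.
  \qed\end{proof}

  \begin{lemma}\label{lem:pair}
    A language $K$ is conditionally decomposable with respect to $(\Sigma_i)_{i=1}^n$ and $\Sigma_k$ if and only if, for every $i$, it is conditionally decomposable with respect to $\Sigma_i\cup\Sigma_s$, $\bigcup_{j\ne i}\Sigma_j$, and $\Sigma_k$.
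  \end{lemma}
  \begin{proof}
    Necessity follows from Lemma~\ref{lem:prod} by grouping the factors. For sufficiency, let $P_{i+k}(w)=P_{i+k}(y_i)$ with $y_i\in K$ for all $i$. Start with $y_1$ and, for $i=2,\dots,n$, replace the local events of component $i$ by those of $y_i$. By the $i$-th assumption, the word stays in $K$. The result has the same projections as $w$, so it can be turned into $w$ by swapping adjacent local events of different components. By the assumptions, each swap preserves membership in $K$.
  \qed\end{proof}

  \begin{lemma}\label{lem:escape}
    Let $n=2$ and $z\in\Sigma_k=\Sigma_1\cap\Sigma_2$. Let $B_i$ be the set of words of $L(G_i)$ without $z$, let $J_i\subseteq B_i$, and put $K_i=J_i\cup B_iz$ and $K=K_1\parallel K_2$. Then $K=(J_1\parallel J_2)\cup(B_1\parallel B_2)z$, and both $K$ and $\overline K$ are conditionally decomposable.
  \end{lemma}
  \begin{proof}
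    The formula holds because $z$ is shared and occurs only at the ends of words. Since $B_1\parallel B_2$ is prefix-closed and contains $J_1\parallel J_2$, we get $\overline K=(B_1\parallel B_2)(\eps+z)=B_1(\eps+z)\parallel B_2(\eps+z)$. Lemma~\ref{lem:prod} applies to both languages.
  \qed\end{proof}

\end{document}
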